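# A SHORT PROOF OF THE IDENTIFIABILITY OF LINEAR ICA MODELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a self-contained proof, about one page long, of the identifiability theorem of Eriksson and Koivunen. Consider two real linear mixtures of independent non-degenerate sources, each with nonzero and pairwise non-parallel mixing columns. Suppose that the mixtures have the same distribution. Then their columns agree up to order and scale if neither mixture has a normal source, or if one has full column rank and the other has at most one normal source. No moments or densities are assumed, and no characterization theorem for the normal law is quoted in the proof. Separability and sufficient conditions for uniqueness follow. An example shows that one uniqueness condition of the original conference paper needs a further hypothesis.

## 1. INTRODUCTION

The subject of this paper is the recovery of the mixing matrix of a linear ICA (Independent Component Analysis) model from the distribution of the observations. Eriksson and Koivunen [EK03, Theorem 3.1] showed that the matrix is determined, up to order and scale of its columns, among models with non-normal sources. They showed the same among models with full column rank and at most one normal source. Their proof quotes the structure theorem of Kagan, Linnik and Rao [KLR73, Theorem 10.3.1] and the Darmois–Skitovich theorem. The closest complete treatment known to us is that of Forré [For26]. He derives the structure theorem from Fréchet's functional equation and Marcinkiewicz's theorem, after developing the theory of analytic characteristic functions.

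We keep the classical plan, which is to show that the logarithm of a characteristic function is a polynomial and then to bound its degree. Our contribution is a shorter execution with fewer prerequisites. Beyond the elementary properties of characteristic functions, it uses polynomial interpolation, Fatou's lemma and power series. The whole proof consists of Lemmas A.1 and A.2 and the short argument after them.

Section 2 fixes the model and the meaning of the hypotheses. Section 3 states the identifiability theorem and compares its proof with earlier ones. Sections 4 and 5 draw the consequences for separability and uniqueness, and Section 6 concludes. The theorems are proved in the Appendix.

## 2. DEFINITIONS AND PROBLEM STATEMENT

We study the model

$$X=AS, \tag{1}$$

where the *sources* $S=(s_1,\dots,s_m)^T$ are independent non-degenerate real random variables and $A$ is a real $p\times m$ matrix. The columns $\alpha_1,\dots,\alpha_m$ of $A$ are nonzero, and no two are *parallel*, that is, proportional. The case $m>p$ is allowed.

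Such a pair $(A,S)$ is a *representation* of any random vector with the law of $AS$. A second representation is written $(B,R)$, with columns $\beta_1,\dots,\beta_n$ and sources $r_1,\dots,r_n$. Requiring $AS=BR$ almost surely would make no difference, since $S$ and $R$ can be drawn conditionally on a common value of the mixture.

A column of either matrix is *unmatched* if it is parallel to no column of the other. An $m\times p$ matrix $W$ is *separating* if $WX$ has independent non-degenerate components. The three notions studied in [EK03] can now be put as follows.

1. A class of representations is *identifiable* if two members representing the same vector never have an unmatched column.
2. The class is *unique* if, moreover, the source laws of two such members agree up to order, location and scale.
3. The model (1) is *separable* if a separating matrix exists, and each one satisfies $WX=\Lambda\Pi S$ with $\Lambda$ diagonal and $\Pi$ a permutation matrix.

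The existence of $W$ and the non-degeneracy of its outputs are left implicit in [EK03]. So is the reference to a class, although the proofs there impose hypotheses on both representations. Some restriction on the second representation is necessary.

**Example 1.** *Let $u_1,u_2$ be uniform on $\{-1,1\}$ and let $n_1,n_2$ be standard normal, all independent. Put*

$$X=\begin{pmatrix}1&0&1&1\\0&1&1&-1\end{pmatrix}(u_1,u_2,n_1,n_2)^T .$$

*The components of $X$ are independent, each with characteristic function $e^{-t^2}\cos t$. Hence $(I,X)$ is a representation with full column rank and no normal source. Yet two of the displayed columns are unmatched.*

## 3. IDENTIFIABILITY

The case of full column rank and finite variances goes back to [Com94], and underdetermined mixtures were studied in [TJ99]. The first assertion below is the part of the Kagan–Linnik–Rao theorem on which identifiability rests. It is proved here along with the rest.

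**Theorem 3.1 (Identifiability).** *Let $(A,S)$ and $(B,R)$ represent the same random vector. Then the source of every unmatched column is normal. There are no unmatched columns if*

*(i) no component of $S$ or $R$ is normal, or*

*(ii) $A$ has full column rank and at most one component of $R$ is normal.*

The proof is in the Appendix.

This contains [EK03, Theorem 3.1]. In (ii) the rank condition is placed on one representation and the condition on the sources on the other. Since the roles can be exchanged, a representation that meets both conditions is identified against any competitor that meets just one. In (i), the hypothesis on $R$ may be replaced by $n\le m$, because the $m$ columns of $A$ are then matched with all the columns of $B$.

The proof saves work in three places.

- **Isolating a source.** One alternating sum removes all the other sources, whatever the ranks and whichever other columns are matched. Its directions are normalized to leave a scalar recurrence with a single step size, which interpolation solves. This replaces the chain of lemmas in [KLR73, Chapter 10], and no separate theorem on Fréchet's equation is needed, in contrast to [For26, Appendix B].
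- **Proving normality.** Fatou's lemma bounds the even moments by the coefficients of a convergent series. One non-real root of $a\omega^d=|a|$ then excludes every degree $d\ge3$ and every leading coefficient $a$ at once. No theorem on holomorphic extension and no decomposition theorem is used. Compare [For26, Section 3.4 and Appendices A.3–A.4].
- **Allowing one normal source.** In the form (ii), the claim reduces to inspecting the cross terms of a square. The comparison of ranks, the counting of normal sources, the independence lemma and the Darmois–Skitovich theorem used in [EK03] all drop out.

The individual devices are known. Elimination by differences is the method of [Dar53, KLR73], and Lemma A.1 is a local form of a familiar fact about ridge functions [BP99]. Passing to finer grids is a standard way to solve such difference equations. Lemma A.2 is Marcinkiewicz's theorem [Mar39]. The Fatou argument, and the use of the ridge inequality (6) along a complex ray, come from the textbook theory [Luk70, LO77, Bry95]. The observation on cross terms appears in [WS24, Example 1.6], within an argument based on the Kagan–Linnik–Rao theorem. Theis [The04] gave a direct proof for square matrices using diagonal Hessians, but that result does not cover (i).

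**Remark.** Part (i) quickly implies Marcinkiewicz's theorem, so quoting that theorem would conceal much of the difficulty. To see this, suppose that $s$ is non-normal with characteristic function $e^{P(it)}$, where $P$ is a real polynomial of degree $d$ and $P(0)=0$. Put $\gamma_k=(1,k)^T$. Lagrange interpolation gives real weights $w_k$ with

$$P(it_1)=\sum_{k=1}^{d+1}w_kP(i\gamma_k^Tt).$$

By a theorem of Goldberg (see [Luk83]), for every real polynomial $Q$ with $Q(0)=0$ there are characteristic functions satisfying $\varphi_1(t)=\varphi_2(t)e^{Q(it)}$. Take such a pair for $Q=w_kP$, multiply both by $\cos t$ to exclude normality, and call the corresponding variables $r_k$ and $s_k$. With independent summands, $(1,0)^Ts+\sum\gamma_ks_k$ and $\sum\gamma_kr_k$ have the same law, contrary to (i). This remark is not used below.

## 4. SEPARABILITY

Separability concerns recovery of the sources themselves. The criterion below is due to [Com94] for finite variances, and it appears without moment assumptions as [EK03, Theorem 4.1]. It follows directly from Theorem 3.1(ii), since nothing has to be known about the normality of the outputs $WX$.

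**Theorem 4.1 (Separability).** *Separability of (1) is equivalent to the following two conditions together: $\operatorname{rank}A=m$, and $S$ has at most one normal component.*

The proof is in the Appendix.

## 5. UNIQUENESS

When $m>p$, the source laws may be determined even though the sources cannot be separated. An early result of this kind is [Kot67]. Three sufficient conditions are stated in [EK03, Theorem 5.1], the third by appeal to another theorem of [KLR73]. Lemma A.1 makes that appeal unnecessary.

Write $\varphi_s$ for the characteristic function of $s$, and $A\odot A$ for the matrix with columns $\alpha_j\otimes\alpha_j$.

**Theorem 5.1 (Uniqueness).** *Let $(A,S)$ and $(B,R)$ represent the same random vector. In each of the following cases all columns are matched, and the source laws agree up to order, location and scale.*

*(i) Both models are separable.*

*(ii) All sources of both representations are non-normal, and their characteristic functions are all zero-free or all analytic on $\mathbb R$. Moreover, no identity $\varphi_{s_j}(t)=\varphi_{r_k}(\lambda t)e^{P(t)}$ holds on $\mathbb R$ with $\lambda\ne0$ and a polynomial $P$ of degree at least two.*

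*(iii) All sources of both representations are non-normal with zero-free characteristic functions, and $\operatorname{rank}(A\odot A)=m$.*

The proof is in the Appendix.

Cases (i) and (iii) are those of [EK03]. Case (ii) differs from the statement there, which only excludes components $e^{P}$ of degree at least two and is said to cover all discrete sources. The next example shows that the statement is false in that generality. A regularity hypothesis like the one in (ii) appears in the journal version [EK04]. The example uses the classical periodic tent functions [Fel71, Chapter XV].

**Example 2.** *For $L\in\{4,8\}$ let*

$$\tau_L(t)=\sum_{k\in\mathbb Z}\max(1-|t-kL|,\,0).$$

*By its Fourier series, $\tau_L$ is the characteristic function of the law with mass $1/L$ at zero and mass $L\sin^2(\pi k/L)/(\pi k)^2$ at $2\pi k/L$ for $k\ne0$. If $\tau_8(u)\tau_8(v)\ne0$, then $u+v\in(-2,2)+8\mathbb Z$, and on this set $\tau_4=\tau_8$. Therefore*

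$$\tau_8(u)\tau_8(v)\tau_8(u+v)=\tau_8(u)\tau_8(v)\tau_4(u+v)\qquad\text{for all }u,v.$$

*So $(s_1+s_3,\ s_2+s_3)$ has the same law for the two triples of discrete sources given by $(\tau_8,\tau_8,\tau_8)$ and $(\tau_8,\tau_8,\tau_4)$. The largest atoms of the laws of $\tau_8$ and $\tau_4$ have masses $1/8$ and $1/4$, so these laws are not related by a change of location and scale.*

## 6. CONCLUSION

The identifiability theorem of [EK03] follows, with no assumptions on moments or densities, from one alternating sum, one moment bound and one inequality along a complex ray. The same lemmas give the separability criterion and two of the three original uniqueness conditions. The remaining condition fails for some discrete sources and holds in the corrected form of Theorem 5.1(ii).

## A. PROOFS

Near the origin, $\varphi_s$ has a continuous logarithm $\psi_s$ with $\psi_s(0)=0$. If $(A,S)$ and $(B,R)$ represent the same vector, then for some $\rho>0$

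$$\sum_{j=1}^m\psi_{s_j}(\alpha_j^Tt)=\sum_{k=1}^n\psi_{r_k}(\beta_k^Tt),\qquad t\in\mathbb R^p,\ |t|<\rho. \tag{2}$$

Indeed, by independence both sides are continuous logarithms of $\mathrm E\,e^{it^TX}$, and both vanish at $t=0$. If the characteristic functions are zero-free, we may take $\rho=\infty$.

**Lemma A.1.** *Let $\gamma_0,\dots,\gamma_N\in\mathbb R^p$ be nonzero, with $\gamma_0$ parallel to none of the others. Let $f_0,\dots,f_N$ be continuous complex functions with $\sum_{k=0}^Nf_k(\gamma_k^Tt)=0$ for $|t|<\rho$. Then $f_0$ is a polynomial near zero, and on all of $\mathbb R$ if $\rho=\infty$.*

*Proof.* The case $N=0$ is trivial. For $k=1,\dots,N$ choose $v_k$ with $\gamma_0^Tv_k=1$ and $\gamma_k^Tv_k=0$. Fix $\delta>0$ with $2\delta\sum_k|v_k|<\rho$, and let $|x|,|h|\le\delta$. Evaluate the identity at the points

$$t=xv_1+h\sum_{k\in J}v_k,\qquad J\subseteq\{1,\dots,N\},$$

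and add the results with signs $(-1)^{|J|}$. For $k\ge1$ the argument of $f_k$ does not depend on whether $k\in J$, so $f_k$ cancels. What remains is

$$\sum_{l=0}^N(-1)^l\binom Nl f_0(x+lh)=0. \tag{3}$$

Polynomials of degree less than $N$ obey the same recurrence. So for $h=\delta/(qN)$, $q=1,2,\dots$, the function $f_0$ agrees on the grid $h\mathbb Z\cap[-\delta,\delta]$ with the polynomial of degree less than $N$ that interpolates it at the first $N$ grid points. Every such grid contains the $N$ points $\delta/N,2\delta/N,\dots,\delta$, so this polynomial does not depend on $q$. By continuity it equals $f_0$ on $[-\delta,\delta]$. If $\rho=\infty$, then $\delta$ is arbitrary. □

**Lemma A.2.** *If $s$ is non-degenerate and $\psi_s$ is a polynomial near zero, then $s$ is normal.*

*Proof.* Write $\psi_s(t)=P(it)$ near zero, and expand $e^{P(z)}=\sum_kc_kz^k/k!$. This series converges absolutely for all complex $z$. As $h\to0$,

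$$\mathrm E\Big(\frac{\sin hs}{h}\Big)^{2k}=\frac1{(2ih)^{2k}}\sum_{l=0}^{2k}(-1)^l\binom{2k}{l}\varphi_s\big((2k-2l)h\big)\longrightarrow(-1)^k\varphi_s^{(2k)}(0)=c_{2k}. \tag{4}$$

Fatou's lemma gives $\mathrm E\,s^{2k}\le c_{2k}$. Hence, for every $\lambda>0$,

$$\mathrm E\,e^{\lambda|s|}\le2\,\mathrm E\cosh\lambda s\le2\sum_k\frac{c_{2k}\lambda^{2k}}{(2k)!}<\infty. \tag{5}$$

Thus $\mathrm E\,e^{zs}$ is an everywhere convergent power series in $z$. It agrees with $e^{P(z)}$ for small imaginary $z$, so the two series have the same coefficients and agree for all $z$. The inequality $|\mathrm E\,e^{zs}|\le\mathrm E\,e^{(\operatorname{Re}z)s}$ now reads

$$\operatorname{Re}P(z)\le\operatorname{Re}P(\operatorname{Re}z). \tag{6}$$

Suppose that $P$ has leading term $az^d$ with $d\ge3$. The equation $a\omega^d=|a|$ has $d$ distinct roots on the unit circle, so it has a root $\omega\ne\pm1$. Put $z=\lambda\omega$ in (6), divide by $\lambda^d$ and let $\lambda\to\infty$. This gives

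$$|a|\le|a|\,|\operatorname{Re}\omega|^d<|a|,$$

a contradiction. So $\deg P\le2$. Comparing coefficients in $\mathrm E\,e^{zs}=e^{P(z)}$ gives $P(z)=z\,\mathrm Es+\tfrac12z^2\operatorname{Var}s$, and $s$ is normal. □

*Proof of Theorem 3.1.* An unmatched column is parallel to none of the other vectors in (2). By the two lemmas, its source is normal. This proves the first assertion and (i).

For (ii), multiply $A$ and $B$ on the left by one invertible matrix so that $\alpha_j=e_j$, the $j$th coordinate vector, for $j\le m$. Suppose that $B$ has an unmatched column $b$. Its source is normal, with variance $\sigma^2>0$. No other component of $R$ is normal, so every other column of $B$ is parallel to one of $e_1,\dots,e_m$. The real part of (2) therefore has the form

$$\sigma^2(b^Tt)^2=g_1(t_1)+\dots+g_m(t_m)$$

near zero. Hence the square involves only $t_1,\dots,t_m$ and has no cross terms. That is, $b_j=0$ for $j>m$, and $b_jb_k=0$ for $j\ne k$. So $b$ is parallel to one of $e_1,\dots,e_m$, a contradiction.

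Every column of $B$ is thus parallel to one of $e_1,\dots,e_m$. If some $e_j$ were unmatched, $s_j$ would be normal with positive variance. But (2) at $t=xe_j$ would give $\psi_{s_j}(x)=0$ for all small $x$, which is impossible. □

This completes the proof of identifiability. We turn to its consequences.

*Proof of Theorem 4.1.* Let $Y$ have independent non-degenerate components $y_k$. Then $w^TY=0$ almost surely only if $w=0$, since it forces $|\varphi_{y_k}(w_kt)|=1$ for all $k$ and $t$. Taking $Y=WX$ shows that $WA$ is invertible for every separating $W$. Conversely, any left inverse of $A$ is separating. So separating matrices exist exactly when $\operatorname{rank}A=m$, which we now assume. Taking $Y=S$ shows that $WX=\Lambda\Pi S$ is equivalent to $WA=\Lambda\Pi$.

Suppose that at most one source is normal, and let $W$ be separating. Theorem 3.1(ii), applied to the representations $(I,WX)$ and $(WA,S)$ of $WX$, gives $WA=\Lambda\Pi$.

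Suppose instead that $s_1,s_2$ are normal, with standard deviations $\sigma_1,\sigma_2$. Replace the first two rows $w_1,w_2$ of a left inverse of $A$ by $w_1/\sigma_1\pm w_2/\sigma_2$. The new outputs $s_1/\sigma_1\pm s_2/\sigma_2$ are jointly normal, uncorrelated and independent of the remaining outputs. The resulting $W$ is therefore separating, but $WA$ is not of the form $\Lambda\Pi$. □

*Proof of Theorem 5.1.* Theorem 3.1 applies in each case, in case (i) through Theorem 4.1. After reordering and rescaling $R$ we may assume that $B=A$. In case (i), applying a left inverse of $A$ shows that $S$ and $R$ have the same law.

In the other cases, (2) becomes

$$\sum_j(\psi_{s_j}-\psi_{r_j})(\alpha_j^Tt)=0.$$

By Lemma A.1, each $\psi_{s_j}-\psi_{r_j}$ equals a polynomial $P_j$ near zero. The identity $\varphi_{s_j}=\varphi_{r_j}e^{P_j}$ then holds on all of $\mathbb R$, either because $\rho=\infty$ or by analyticity.

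In case (ii), $\deg P_j\le1$ by hypothesis. In case (iii), take the Hessian of $\sum_jP_j(\alpha_j^Tt)=0$ to obtain

$$\sum_jP_j''(\alpha_j^Tt)\,\alpha_j\alpha_j^T=0.$$

The rank condition says that the matrices $\alpha_j\alpha_j^T$ are linearly independent, so again $\deg P_j\le1$.

Finally, $P_j(0)=0$ and $P_j(-t)=\overline{P_j(t)}$ for real $t$, so $P_j(t)=i\mu_jt$ with $\mu_j$ real. Hence $s_j$ has the law of $r_j+\mu_j$. □

## B. REFERENCES

[BP99] M.D. Buhmann and A. Pinkus. Identifying linear combinations of ridge functions. *Advances in Applied Mathematics*, 22:103–118, 1999.

[Bry95] W. Bryc. *The Normal Distribution: Characterizations with Applications*. Springer, 1995.

[Com94] P. Comon. Independent component analysis, a new concept? *Signal Processing*, 36(3):287–314, 1994.

[Dar53] G. Darmois. Analyse générale des liaisons stochastiques. *Revue de l'Institut International de Statistique*, 21:2–8, 1953.

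[EK03] J. Eriksson and V. Koivunen. Identifiability and separability of linear ICA models revisited. In *Proc. 4th Int. Symp. on Independent Component Analysis and Blind Signal Separation*, Nara, Japan, April 2003.

[EK04] J. Eriksson and V. Koivunen. Identifiability, separability, and uniqueness of linear ICA models. *IEEE Signal Processing Letters*, 11(7):601–604, 2004.

[Fel71] W. Feller. *An Introduction to Probability Theory and Its Applications*, volume II. Wiley, second edition, 1971.

[For26] P. Forré. Foundations of independent component analysis. arXiv:2608.13229, 2026.

[KLR73] A.M. Kagan, Yu.V. Linnik, and C.R. Rao. *Characterization Problems in Mathematical Statistics*. Wiley, 1973.

[Kot67] I. Kotlarski. On characterizing the gamma and the normal distribution. *Pacific Journal of Mathematics*, 20(1):69–76, 1967.

[LO77] Yu.V. Linnik and I.V. Ostrovskii. *Decomposition of Random Variables and Vectors*. American Mathematical Society, 1977.

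[Luk70] E. Lukacs. *Characteristic Functions*. Griffin, second edition, 1970.

[Luk83] E. Lukacs. *Developments in Characteristic Function Theory*. Griffin, 1983.

[Mar39] J. Marcinkiewicz. Sur une propriété de la loi de Gauss. *Mathematische Zeitschrift*, 44:612–618, 1939.

[The04] F.J. Theis. Uniqueness of real and complex linear independent component analysis revisited. In *Proc. European Signal Processing Conference*, pages 1705–1708, Vienna, Austria, 2004.

[TJ99] A. Taleb and C. Jutten. On underdetermined source separation. In *Proc. Int. Conf. on Acoustics, Speech, and Signal Processing*, volume 3, pages 1445–1448, 1999.

[WS24] K. Wang and A. Seigal. Identifiability of overcomplete independent component analysis. arXiv:2401.14709, 2024.
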